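\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{notaz}[thm]{Notation}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NS}{N\setminus S}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}

\title{Symmetric Game Maps on a Continuum of Players\\ and the Shapley-Hodge Associated Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
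\maketitle

\begin{abstract}
A game map sends each cooperative game to an associated game, which we allow to be any set function. We study symmetric game maps on a continuum of players. The domain consists of the non-atomic games whose variation has a given concave modulus of continuity $\omega$. Suppose that $\liminf_{t\to0}\omega(2t)/\omega(t)>1$, as in the Lipschitz and H\"older cases. We prove that a symmetric game map which is additive, or else satisfies a weak continuity condition, evaluates a coalition through three numbers only: its worth, the worth of its complement, and the worth of the grand coalition. Consequently, symmetry, additivity, efficiency, the constant-sum axiom and the null coalition axiom characterize the Shapley-Hodge associated game (SHoGa). The condition on $\omega$ is also necessary for this characterization. On the space of all absolutely continuous games, the characterization holds for norm-continuous maps and fails without continuity. The proofs rest on a Hodge-type decomposition over a graph of coalitions generated by two automorphisms.
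\end{abstract}

{\small\textbf{\textit{MSC 2020:}} 91A12, 91A07, 43A07}

\section{Introduction}

In cooperative game theory, a game is often studied through a second game derived from it. Associated games are used in this way to axiomatize values \cite{hamiache}, and generalized values are used to measure the power of coalitions \cite{marichal}. Mastropietro and Vaccarino \cite{mv} brought the two notions together under the name of game maps, and singled out the Shapley-Hodge associated game, or SHoGa:
\begin{equation}\label{eq:shoga}
\chi_u(S)=\tfrac12\big(u(N)-u(\NS)+u(S)\big).
\end{equation}
Their work raises a basic question. Why should the evaluation of $S$ ignore every coalition other than $S$, $\NS$ and $N$? With $n$ players, linearity and symmetry give no reason, since they leave a space of game maps of dimension $\binom{n+3}{3}-2n-1$. In \cite{mv}, the special role of the complement is built into an axiom called bilaterality.

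In this paper, we show that with a continuum of players this role follows from symmetry. We work on the space $BV_\omega$ of games whose variation has modulus of continuity $\omega$ with respect to a non-atomic measure, and we allow the associated game to be any set function. Call $\omega$ regular if
\begin{equation}\label{eq:regular}
\liminf_{t\to0^+}\frac{\omega(2t)}{\omega(t)}>1 .
\end{equation}
The Lipschitz and H\"older moduli are regular. For regular $\omega$, we prove that every symmetric additive game map evaluates $S$ through $u(S)$, $u(\NS)$ and $u(N)$ alone (Theorems \ref{thm:quotient} and \ref{thm:class}). No efficiency, positivity or continuity is assumed. The same holds for nonlinear maps under a weak continuity condition. It also extends to every finite partition of the players, for which only the quotient game matters.

Then, we deduce that SHoGa is the only game map on $BV_\omega$ that is symmetric, additive, efficient, constant-sum and zero on null coalitions. Moreover, this uniqueness holds \emph{if and only if} $\omega$ is regular (Theorem \ref{thm:shoga}). On the space $AC$ of absolutely continuous games, it holds among norm-continuous maps, and continuity cannot be dropped. In addition, for regular $\omega$, the image and the kernel of $\chi$ give the only splitting of $BV_\omega$ into two nonzero symmetric subspaces.

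The literature on non-atomic games has concentrated on values, whose outputs are additive games; see \cite{neymansurvey} for a survey. Aumann and Shapley \cite{as} constructed the unique value on the space $pNA$, and observed that there is none on the space of all games of bounded variation. Mertens \cite{mertens} and Neyman \cite{neyman} constructed values on large spaces of non-differentiable games. Ruckle \cite{ruckle} and Monderer and Ruckle \cite{mr} obtained projections onto additive games by weakening symmetry. We are not aware of an earlier classification of symmetric operators with arbitrary outputs on the spaces considered here. The size of the domain is essential: on polynomials in measures, the Aumann-Shapley value satisfies all the axioms just listed and differs from SHoGa.

Finally, our proofs pass through a Hodge-type decomposition, in the spirit of \cite{st,mv}. We replace the inclusion graph of coalitions by a graph generated by two automorphisms. For regular $\omega$, every game is then the sum of a divergence and of the multilinear extension of its quotient game (Theorem \ref{thm:hodge}). Three ideas are borrowed from outside game theory. Writing functions on a non-amenable group or space as divergences is due to Willis \cite{willis} and to Block and Weinberger \cite{bw}. Transferring the paradoxical decomposition of a free group to a Hilbert sphere appears in Pestov \cite{pestov}. Our counterexamples are modelled on Dixmier traces \cite{dixmier}, and the ratio in \eqref{eq:regular} also governs symmetric functionals on Marcinkiewicz spaces \cite{dpss}. The work done here is to carry these ideas to set functions while controlling their variation along chains at every scale.

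\section{Axiomatic characterization}

\subsection{Preliminaries}

The set of players is $N=[0,1]$, and a coalition is a Borel subset of $N$. By a \emph{measure} we mean a non-atomic Borel probability measure, and $\lambda$ is Lebesgue measure. A game is a real function $u$ on coalitions with $u(\emptyset)=0$. The space of all games is $\mathcal G^N$.

The dual of $u$ is $u^*(S)=u(N)-u(\NS)$, so that $\chi_u=\frac12(u+u^*)$. A game is constant-sum if $u=u^*$, and bilateral if $u(S)=u(\NS)$ for all $S$. A coalition $S$ is \emph{null} for $u$ if $u(T)=u(T\setminus S)$ for all $T$. It is \emph{split} if both $S$ and $\NS$ are uncountable. An automorphism is a Borel isomorphism $\sigma\colon N\to N$, and it acts on games by $\sigma^*u(T)=u(\sigma T)$.

We use two classical facts.
\begin{itemize}
\item Any two uncountable standard Borel spaces are Borel isomorphic. If each carries a measure, the isomorphism can be chosen to send one measure to the other \cite[Theorems 15.6 and 17.41]{kechris}. Hence automorphisms act transitively on the ordered partitions of $N$ into $k$ uncountable coalitions, and every measure vanishes on some uncountable coalition.
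\item Given finitely many measures and $t\in[0,1]$, some coalition has measure $t$ under all of them. This follows from Lyapunov's convexity theorem.
\end{itemize}

For $A\subseteq B$, the interval $[A,B]$ is the set of coalitions between $A$ and $B$. Put
\[
\Var_u[A,B]=\sup\Big\{\sum_{j=1}^m|u(T_j)-u(T_{j-1})| \;:\; A=T_0\subseteq\dots\subseteq T_m=B\Big\}.
\]
The space $BV$ consists of the games whose variation norm $\|u\|=\Var_u[\emptyset,N]$ is finite.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. It is subadditive, and $\omega(t)/t$ is nonincreasing. It is \emph{regular} if \eqref{eq:regular} holds. For example, $t^\alpha$ is regular for $0<\alpha\le1$, while a modulus equal to $1/\log(1/t)$ near $0$ is not.

\begin{defin}
Given a modulus $\omega$ and a measure $\mu$, the space $BV_\omega(\mu)$ consists of the games $u$ for which there is a constant $L$ with
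\[
\Var_u[A,B]\le L\,\omega\big(\mu(B\setminus A)\big)\qquad\text{for all }A\subseteq B.
\]
The least such $L$ is $\|u\|_{\omega,\mu}$. We set $BV_\omega=\bigcup_\mu BV_\omega(\mu)$ and $BV_c=\bigcup_\omega BV_\omega$.
\end{defin}

For $\omega(t)=t$ these are the Lipschitz games, and they belong to every $BV_\omega$. By averaging measures, any two games of $BV_\omega$ lie in a common $BV_\omega(\mu)$, so $BV_\omega$ is a vector space. Passing through $T\cap T'$ gives
\begin{equation}\label{eq:cont}
|u(T)-u(T')|\le2\|u\|_{\omega,\mu}\,\omega\big(\mu(T\triangle T')\big).
\end{equation}
In particular, countable coalitions are null for every game of $BV_c$.

Following \cite{as}, we write $u\ll\mu$ if for every $\varepsilon>0$ there is $\eta>0$ such that $\sum_j|u(B_j)-u(A_j)|\le\varepsilon$ whenever $A_1\subseteq B_1\subseteq\dots\subseteq A_m\subseteq B_m$ and $\sum_j\mu(B_j\setminus A_j)\le\eta$. The space $AC$ consists of the games with $u\ll\mu$ for some $\mu$. It contains the Lipschitz games, and $AC\subseteq BV_c$. Indeed, the supremum of $\Var_u[A,B]$ over $\mu(B\setminus A)\le t$ is bounded and tends to $0$ with $t$, so it is dominated by a modulus.

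Let $\PP=\{S_1,\dots,S_k\}$ be a partition of $N$ into coalitions. The quotient game is the $k$-player game $u^\PP(L)=u(\bigcup_{j\in L}S_j)$. Conversely, suppose that $\mu$ is positive on each block, and put $t_j(T)=\mu(T\cap S_j)/\mu(S_j)$. Such a $\mu$ exists when all the blocks are uncountable. A $k$-player game $v$ then has the multilinear extension \cite{owen72}
\begin{equation}\label{eq:mle}
T\longmapsto\sum_{L\subseteq\{1,\dots,k\}}v(L)\prod_{j\in L}t_j(T)\prod_{j\notin L}\big(1-t_j(T)\big).
\end{equation}
This is a Lipschitz game with quotient $v$. It depends linearly on $v$, and null players of $v$ give null blocks.

\subsection{Symmetric game maps}

Throughout, $Q$ is one of the spaces $BV_\omega$, $AC$, $BV$.

\begin{defin}
A game map on $Q$ is a function $\gamma\colon Q\to\mathcal G^N$, $u\mapsto\gamma_u$. It is symmetric if $\gamma_{\sigma^*u}=\sigma^*\gamma_u$ for all $u\in Q$ and all automorphisms $\sigma$.
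\end{defin}

For nonlinear maps we use the following notion of continuity.

\begin{defin}
A sequence $(r_n)$ in $BV_\omega$ is negligible if, for some $\mu$, the norms $\|\sum_{n\in I}r_n\|_{\omega,\mu}$ are bounded as $I$ ranges over the finite sets of indices. A function $F\colon BV_\omega\to\R$ is unconditionally continuous if $F(u+r_n)\to F(u)$ for every $u$ and every negligible sequence $(r_n)$.
\end{defin}

This is a mild requirement. If a linear functional $\Lambda$ is bounded on each $BV_\omega(\mu)$, then $\sum_n|\Lambda(r_n)|<\infty$ for every negligible sequence. Hence every continuous function of finitely many such functionals is unconditionally continuous. Also, negligible sequences tend to $0$ at each coalition. So the condition is implied by continuity under pointwise convergence, which is the continuity axiom of \cite{hamiache}.

\begin{defin}
A function $F\colon Q\to\R$ is of type (A), (B) or (C) in the following cases:
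\begin{itemize}
\item[(A)] $Q=BV_\omega$ with $\omega$ regular, and $F(u+v)=F(u)+F(v)$ for all $u,v$;
\item[(B)] $Q=BV_\omega$ with $\omega$ regular, and $F$ is unconditionally continuous;
\item[(C)] $Q$ is $AC$, $BV$ or any $BV_\omega$, and $F$ is additive and continuous in the variation norm.
\end{itemize}
A game map has one of these types if all the functions $u\mapsto\gamma_u(S)$ have that type.
\end{defin}

The next result is the basis of the paper. It is proved in Section \ref{sec:hodge}, which uses nothing from the intervening results. Note that $Q\cap BV_c=Q$ unless $Q=BV$.

\begin{thm}\label{thm:quotient}
Let $\PP$ be a finite partition of $N$ into coalitions, and let $F\colon Q\to\R$ be of type (A), (B) or (C). Assume that $F(\sigma^*u)=F(u)$ for all $u\in Q$ and all automorphisms $\sigma$ that map each block onto itself. Then $F(u)=F(v)$ whenever $u,v\in Q\cap BV_c$ and $u^\PP=v^\PP$.
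\end{thm}

\begin{thm}\label{thm:class}
Let $\gamma$ be a symmetric game map of type (A), (B) or (C). There is a unique $\Phi\colon\R^3\to\R$ such that
\begin{equation}\label{eq:Phi}
\gamma_u(S)=\Phi\big(u(S),u(\NS),u(N)\big)
\end{equation}
for all $u\in Q\cap BV_c$ and all split $S$. The functions $\Phi$ that occur are exactly the additive ones for type (A), the continuous ones for type (B), and the linear ones for type (C).
\end{thm}

\begin{proof}
Fix a split $S$. By symmetry, Theorem \ref{thm:quotient} applies to $F(u)=\gamma_u(S)$ and $\PP=\{S,\NS\}$. This gives $\Phi$ for this $S$, and $\Phi$ is unique because \eqref{eq:mle} realizes every triple of worths. Every other split coalition has the form $\sigma S$, and the identity $\gamma_u(\sigma S)=\gamma_{\sigma^*u}(S)$ shows that it has the same $\Phi$.

Let $e(x)$ be the game \eqref{eq:mle} that realizes $x\in\R^3$, so that $\Phi(x)=F(e(x))$. Since $e$ is linear, $\Phi$ is additive in case (A). In case (C) it is additive and continuous, hence linear. In case (B), let $x_n\to x$. Every subsequence has a further subsequence with $\sum_n|x_n-x|<\infty$, and along it $e(x_n-x)$ is negligible. Therefore $\Phi(x_n)\to\Phi(x)$.

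Conversely, given $\Phi$, define $\gamma_u$ by \eqref{eq:Phi} on split coalitions and by $0$ elsewhere. This map is symmetric and has the required type.
\end{proof}

In particular, if $S$ is split and $u(S)=u(\NS)$, then $\gamma_u(S)=\gamma_u(\NS)$. For these coalitions, the bilaterality axiom of \cite{mv} has become a conclusion.

\subsection{Axiomatic approach to SHoGa}

\begin{defin}
We consider the following axioms for a game map $\gamma$, each required for all games in $Q$ and all coalitions $S$.
\begin{itemize}[labelwidth=1.2cm,align=parleft,leftmargin=1.5cm]
\item[EFF] Efficiency: $\gamma_u(N)=u(N)$.
\item[CS] Constant sum: $\gamma_u(S)+\gamma_u(\NS)=\gamma_u(N)$.
\item[NLL] Null coalition: if $S$ is null for $u$, then $\gamma_u(S)=0$.
\item[MRG] Marginality: if $S$ is null for $u-v$, then $\gamma_u(S)=\gamma_v(S)$.
\end{itemize}
\end{defin}

For finitely many players, and under CS, our EFF is equivalent to the average efficiency axiom of \cite{mv}. Our NLL is weaker than theirs, because we require every part of a null coalition to be null. The axiom MRG is a coalitional form of Young's marginality \cite{young}. For additive maps it follows from NLL. Clearly $\chi$ is linear, symmetric, continuous in both of our senses, and satisfies the four axioms.

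\begin{thm}\label{thm:shoga}
For a modulus $\omega$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\omega$ is regular;
\item $\chi$ is the only symmetric additive game map on $BV_\omega$ satisfying EFF, CS, NLL;
\item $\chi$ is the only symmetric unconditionally continuous game map on $BV_\omega$ satisfying EFF, CS, NLL, MRG.
\end{enumerate}
Moreover, a symmetric game map of type (C) satisfying EFF, CS, NLL coincides with $\chi$ on $Q\cap BV_c$.
\end{thm}

\begin{proof}
Let $\gamma$ be symmetric, of type (A), (B) or (C), and satisfy the four axioms. Let $u\in Q\cap BV_c$. If $S$ is countable, it is null, so $\gamma_u(S)=0=\chi_u(S)$. By CS and EFF, the two games also agree at $\NS$.

Now let $S$ be split. Choose a measure $\nu$ with $\nu(S)=0$, and put
\[
v=u+\big(u(S)-u(\NS)\big)\nu .
\]
Then $v(S)=v(\NS)$, so $\gamma_v(S)=\gamma_v(\NS)$ by Theorem \ref{thm:class}. By CS and EFF, both equal $v(N)/2=\chi_u(S)$. Since $S$ is null for $u-v$, MRG gives $\gamma_u(S)=\chi_u(S)$.

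This proves the last assertion, and that (i) implies (ii) and (iii). The converse implications follow from Proposition \ref{prop:exotic} below.
\end{proof}

\begin{rmk}
Suppose that a linear game map on $BV$ satisfies EFF and is positive, that is, it sends monotone games to monotone games. Then it is of type (C). Indeed, $0\le\gamma_v(S)\le v(N)$ for monotone $v$, and $\|u\|$ is the infimum of $v(N)+w(N)$ over the decompositions $u=v-w$ into monotone games \cite{as}. Thus, if the Aumann-Shapley axioms are kept together with NLL, and the output is only required to be constant-sum, then the output is SHoGa for every game of $BV_c$.
\end{rmk}

\section{Properties of symmetric game maps}

We first consider maps from a space of games to itself, as in \cite{mv}.

\begin{prop}\label{prop:endo}
Let $\omega$ be regular. The linear symmetric maps from $BV_\omega$ to itself are exactly the maps $u\mapsto a\,u+c\,u^*$ with $a,c\in\R$.
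\end{prop}

\begin{proof}
These maps qualify, since $\|u^*\|_{\omega,\mu}=\|u\|_{\omega,\mu}$. Conversely, Theorem \ref{thm:class} gives $\gamma_u(S)=a\,u(S)+b\,u(\NS)+c\,u(N)$ for split $S$. Given $u$, choose $\mu$ with $u,\gamma_u\in BV_\omega(\mu)$, and two disjoint uncountable coalitions $Z_1,Z_2$ of $\mu$-measure $0$. Then $0=\gamma_u(Z_1)=(b+c)u(N)$. As $u$ is arbitrary, $b=-c$. So $\gamma_u=au+cu^*$ on split coalitions. Any $S$ differs from the split coalition $(S\cup Z_1)\setminus Z_2$ by a set of $\mu$-measure $0$, so the identity holds everywhere by \eqref{eq:cont}.
\end{proof}

\begin{cor}
Let $\omega$ be regular. Suppose that $BV_\omega$ is the direct sum of two nonzero subspaces, each stable under all automorphisms. Then these are $\Ima\chi$, the constant-sum games, and $\Ker\chi$, the bilateral games.
\end{cor}

\begin{proof}
The projection onto one summand is linear and symmetric. By Proposition \ref{prop:endo}, it acts as a scalar $a+c$ on $\Ima\chi$ and as a scalar $a-c$ on $\Ker\chi$. Each scalar is $0$ or $1$, and they differ because both summands are nonzero.
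\end{proof}

The constant-sum axiom asks for additivity over partitions into two coalitions. Full additivity of the associated game leaves only the zero map.

\begin{cor}
Let $\gamma$ be a symmetric game map of type (A) or (B). If every $\gamma_u$ is finitely additive, then $\gamma=0$.
\end{cor}

\begin{proof}
Take a partition into three uncountable blocks. The seven worths of the quotient game are arbitrary, so
\[
\Phi(x_{12},x_3,z)=\Phi(x_1,x_{23},z)+\Phi(x_2,x_{13},z)
\]
identically. Thus $\Phi(\cdot,\cdot,z)$ is a constant equal to twice itself, and $\gamma_u$ vanishes on split coalitions. Every other coalition is a disjoint union of two split coalitions, or a difference of two nested ones.
\end{proof}

The Shapley value does survive between the blocks of a coalition structure. For finitely many players, Owen \cite{owen77} needs an axiom on the quotient game to reach this conclusion. Here no such axiom is needed.

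\begin{prop}
Let $\omega$ be regular and $k\ge2$. Suppose that a number $\psi_u(S,\PP)$ is given for each $u\in BV_\omega$, each partition $\PP$ into $k$ uncountable coalitions, and each $S\in\PP$. Assume that
\[
\psi_{\sigma^*u}(S,\PP)=\psi_u(\sigma S,\sigma\PP)\quad\text{for all }\sigma,\qquad\sum_{S\in\PP}\psi_u(S,\PP)=u(N).
\]
Assume also that, as a function of $u$, either $\psi$ is additive and satisfies NLL, or $\psi$ is unconditionally continuous and satisfies MRG. Then $\psi_u(S,\PP)$ is the Shapley value of $S$ in $u^\PP$.
\end{prop}

\begin{proof}
Fix $\PP$. By Theorem \ref{thm:quotient} and \eqref{eq:mle}, $\psi$ induces an efficient rule on all $k$-player games. The rule commutes with permutations, since these are induced by automorphisms. In the first case it is additive and gives $0$ to null players, so it is the Shapley value by \cite{shapley}. In the second case each player's payoff depends only on that player's marginal contributions, so it is the Shapley value by \cite{young}.
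\end{proof}

We now turn to moduli that are not regular. The point is that the variation of a game limits how much automorphisms can change it along a suitable chain of small coalitions.

\begin{lem}\label{lem:chain}
Let $\Sigma$ be a nonempty finite set of automorphisms, $\mathcal N$ a finite set of measures, $R\ge1$ an integer, and $0<t\le1$. Put $M=(2|\Sigma|+1)^{2R}$. There are coalitions $T_1,\dots,T_R\subseteq T_*$ such that $t\le\nu(T_r)\le\nu(T_*)\le Mt$ for all $\nu\in\mathcal N$ and all $r$, and
\[
\sum_{r=1}^R|u(\sigma T_r)-u(T_r)|\le2\Var_u[\emptyset,T_*]\qquad(\sigma\in\Sigma,\ u\in BV).
\]
\end{lem}

\begin{proof}
Let $G_j$ be the set of products of at most $j$ elements of $\Sigma\cup\Sigma^{-1}$, including the identity. Then $|G_{2R}|\le M$. By Lyapunov's theorem, there is $D$ with $\nu(gD)=t$ for all $\nu\in\mathcal N$ and $g\in G_{2R}$. Put $D_j=\bigcup_{g\in G_j}gD$, $T_r=D_{2r-1}$ and $T_*=D_{2R}$. The bounds on the measures follow.

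For $\sigma\in\Sigma$, both $T_r$ and $\sigma T_r$ lie in $[D_{2r-2},D_{2r}]$. Hence each of $\sum_r|u(T_r)-u(D_{2r-2})|$ and $\sum_r|u(\sigma T_r)-u(D_{2r-2})|$ is a sum of increments along one chain in $[\emptyset,T_*]$.
\end{proof}

\begin{prop}\label{prop:exotic}
Let $Q=BV_\omega$ with $\omega$ not regular, or let $Q=AC$. There is a linear symmetric game map $\gamma$ on $Q$ that satisfies EFF, CS, NLL, MRG and is not of the form \eqref{eq:Phi}. On $BV_\omega$ it can be chosen unconditionally continuous.
\end{prop}

\begin{proof}
If $Q=AC$, fix a modulus $\omega$ equal to $(\log(1/t))^{-1/2}$ near $0$. In both cases the game
\[
h(T)=\omega(\lambda(T))-\omega(1)\lambda(T)
\]
belongs to $Q$, and $h(N)=0$. We first find a linear functional $\tau$ on $Q$, invariant under all automorphisms, with $\tau(h)\ge1$.

\emph{The functional on $BV_\omega$.} Take $t_n\to0$ with $\omega(2t_n)/\omega(t_n)\to1$. For $M\ge2$, concavity gives
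\[
\omega(Mt)\le\omega(t)+(M-1)\big(\omega(2t)-\omega(t)\big),
\]
so $\omega(Mt_n)/\omega(t_n)\to1$. Also $\omega(t)/t\to\infty$ as $t\to0$, since a finite limit would force $\omega(2t)/\omega(t)\to2$. Hence, for each triple $(\Sigma,\mathcal N,R)$, with $M$ as in Lemma \ref{lem:chain}, we can choose $t\in(0,1]$ with
\[
\omega(Mt)\le2\omega(t),\qquad Mt\le\omega(t)/R .
\]
With the coalitions of that lemma, put
\[
\tau_{\Sigma,\mathcal N,R}(u)=\frac1{R\,\omega(t)}\sum_{r=1}^Ru(T_r).
\]
If $u\in BV_\omega(\nu)$, $\nu\in\mathcal N$ and $\sigma\in\Sigma$, then
\[
|\tau_{\Sigma,\mathcal N,R}(u)|\le2\|u\|_{\omega,\nu},\qquad|\tau_{\Sigma,\mathcal N,R}(\sigma^*u-u)|\le4\|u\|_{\omega,\nu}/R .
\]
If $\lambda\in\mathcal N$, then $\tau_{\Sigma,\mathcal N,R}(h)\ge1-\omega(1)/R$. The triples form a directed set. Let $\tau$ be the limit along an ultrafilter containing all its tails. Then $\tau$ is linear and invariant, $\tau(h)\ge1$, and $|\tau(u)|\le2\|u\|_{\omega,\nu}$ for every $\nu$.

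\emph{The functional on $AC$.} Suppose that $h$ is a finite sum $\sum_i(\sigma_i^*v_i-v_i)$ with $v_i\in AC$. Apply Lemma \ref{lem:chain} with $\Sigma=\{\sigma_i\}$, $\mathcal N=\{\lambda\}$ and $t=M^{-2}$. We obtain
\[
R\big(\omega(M^{-2})-\omega(1)/M\big)\le\sum_rh(T_r)\le2\sum_i\|v_i\| .
\]
The left side grows like $\sqrt R$, a contradiction. So $h$ lies outside the span of the games $\sigma^*v-v$. Some linear functional $\tau$ vanishes on this span and has $\tau(h)=1$.

\emph{The game map.} For split $S$, choose a Borel isomorphism $\iota_S\colon N\to S$, and define
\[
u_S(T)=u\big(\iota_ST\cup(\NS)\big)-u(\NS)-u(\iota_ST).
\]
Given $\mu$, let $\mu'(T)=\mu(\iota_ST)+\mu(\NS)\lambda(T)$. Then $\|u_S\|_{\omega,\mu'}\le2\|u\|_{\omega,\mu}$, and $u\ll\mu$ implies $u_S\ll\mu'$. So $u_S\in Q$. By invariance, $\tau(u_S)$ does not depend on the choice of $\iota_S$. Set
\[
\gamma_u(S)=\chi_u(S)+\tau(u_S)-\tau(u_{\NS})
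\]
for split $S$, and $\gamma_u(S)=\chi_u(S)$ otherwise.

This map is linear and satisfies EFF and CS. It is symmetric, because $\sigma\iota_S$ is a valid choice of $\iota_{\sigma S}$. If a split $S$ is null for $u$, then $u_S=u_{\NS}=0$, which gives NLL and MRG. On $BV_\omega$, the functional $u\mapsto\gamma_u(S)$ is bounded on each $BV_\omega(\mu)$, so it is unconditionally continuous.

Finally, fix a split $S$ and consider the game of $Q$ given by
\[
u(T)=h\big(\iota_S^{-1}(T\cap S)\big)\,\lambda\big(\iota_{\NS}^{-1}(T\setminus S)\big).
\]
It vanishes at $S$, $\NS$ and $N$, while $u_S=h$ and $u_{\NS}=0$. Thus $\gamma_u(S)\ge1$, whereas the zero game is sent to $0$. So \eqref{eq:Phi} fails.
\end{proof}

Here we use the convention that associated games are arbitrary set functions. We do not claim that these $\gamma_u$ belong to $Q$.

\section{Hodge characterization}\label{sec:hodge}

This section proves Theorem \ref{thm:quotient}. We build a graph on coalitions from the symmetries of a partition, and then solve a divergence equation on it.

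\subsection{Interlude: a graph of coalitions}

\begin{notaz}
Fix a partition $\PP=\{S_1,\dots,S_k\}$ and a measure $\mu$. Let $\K$ be the finite set of unions of blocks, including $\emptyset$. Put
\[
\rho(T,T')=\mu(T\triangle T'),\qquad\delta(T)=\min_{U\in\K}\rho(T,U),\qquad\Omega=\{T:\delta(T)>0\}.
\]
The function $\delta$ is $1$-Lipschitz for $\rho$. Let $\F$ be the free group on generators $a_1,a_2,\dots$, and let $W_i$ be the set of reduced words that begin with $a_i$ or $a_i^{-1}$. The sets $W_i$ are pairwise disjoint. For fixed $i$, so are the sets $a_i^n(\F\setminus W_i)$ with $n\in\mathbb Z$.
\end{notaz}

The first lemma assigns to each coalition of $\Omega$ a position in $\F$, in the form of a probability distribution.

\begin{lem}\label{lem:action}
There is an action of $\F$ on $N$ by automorphisms that preserve $\mu$ and each block, and there are probability distributions $m_T$ on $\F$, for $T\in\Omega$, such that
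\begin{align}
m_{gT}(gE)&=m_T(E),\label{eq:equiv}\\
|m_T(E)-m_{T'}(E)|^2&\le32\,\rho(T,T')/\delta(T)\label{eq:holder}
\end{align}
for all $T,T'\in\Omega$, $g\in\F$ and $E\subseteq\F$.
\end{lem}

\begin{proof}
Let $X=\{-1,1\}^\F$ carry the uniform product measure and the shift action $(gx)_h=x_{g^{-1}h}$. The functions $e_P(x)=\prod_{h\in P}x_h$, for $P\subset\F$ finite and nonempty, form an orthonormal basis of the functions of mean zero in $L^2(X)$. They satisfy $e_P\circ g^{-1}=e_{gP}$. If $gP=P$, then a positive power of $g$ fixes an element of $P$, and so $g$ is the identity because $\F$ is torsion-free. Thus $\F$ permutes this basis freely.

Identify each block of positive measure, with its normalized measure, with $X$. Let $\F$ act trivially on the other blocks. Let $H\subset L^2(\mu)$ be the space of functions with integral zero on every block. Choosing a basis vector from each orbit, we obtain an orthonormal basis $(e_{h,p})$ of $H$, where $h\in\F$ and $p$ labels the orbits, such that $e_{h,p}\circ g^{-1}=e_{gh,p}$. Let $\Pi_E$ be the orthogonal projection onto the closed span of the $e_{h,p}$ with $h\in E$.

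Let $\xi_T$ be the orthogonal projection of the indicator of $T$ onto $H$. Summing over the blocks of positive measure, with $t_j=t_j(T)$,
\[
\|\xi_T\|_2^2=\sum_j\mu(S_j)\,t_j(1-t_j)\ge\tfrac12\sum_j\mu(S_j)\min(t_j,1-t_j)=\tfrac12\delta(T).
\]
Also $\|\xi_T-\xi_{T'}\|_2^2\le\rho(T,T')$. For $T\in\Omega$, put $\hat\xi_T=\xi_T/\|\xi_T\|_2$ and $m_T(E)=\|\Pi_E\hat\xi_T\|_2^2$. Since $\xi_{gT}=\xi_T\circ g^{-1}$, we have \eqref{eq:equiv}. Finally,
\[
|m_T(E)-m_{T'}(E)|\le2\|\hat\xi_T-\hat\xi_{T'}\|_2\le4\,\frac{\|\xi_T-\xi_{T'}\|_2}{\|\xi_T\|_2},
\]
and squaring gives \eqref{eq:holder}.
\end{proof}

The action preserves $\rho$, $\delta$ and the norms $\|\cdot\|_{\omega,\mu}$, and it fixes every element of $\K$.

\begin{defin}[$\dd$ and $\dd^*$]
Consider the directed graph whose vertices are the coalitions, with an edge from $T$ to $a_iT$ for $i=1,2$. Loops and multiple edges are allowed. A function on the edges is a pair $(f_1,f_2)$ of functions on coalitions. The differential and its formal adjoint are
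\[
(\dd u)_i(T)=u(a_iT)-u(T),\qquad\dd^*(f_1,f_2)(T)=\sum_{i=1}^2\big(f_i(a_i^{-1}T)-f_i(T)\big).
\]
\end{defin}

To solve $\dd^*f=w$, we cut $w$ into pieces whose translates hardly overlap.

\begin{defin}
A sequence $(\varphi_n)_{n\ge1}$ of functions from coalitions to $[0,1]$ is admissible if:
\begin{enumerate}
\item $\delta(T)\,|\varphi_n(T)-\varphi_n(T')|\le514\,\rho(T,T')$ for all $n,T,T'$;
\item there are pairwise disjoint sets $E_n\subseteq\F$ such that $\varphi_n(T)\ne0$ implies $T\in\Omega$ and $m_T(E_n)>1/4$.
\end{enumerate}
\end{defin}

By the second condition, at most three of the $\varphi_n$ are nonzero at any coalition.

\begin{lem}\label{lem:cutoff}
There are functions $\alpha_i,\beta_i$, for $i\ge1$, such that $\alpha_i+\beta_i=1$ on $\Omega$ and the following sequences, indexed by $n\ge1$, are admissible:
\[
\beta_n(T);\qquad\alpha_i(a_i^nT)\ \text{ for each fixed }i;\qquad\beta_1(a_2^nT).
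\]
\end{lem}

\begin{proof}
Let $\mathcal A_i=\{T\in\Omega:m_T(W_i)\ge3/4\}$. For $T\in\Omega$ put
\[
\alpha_i(T)=\min\Big(1,\frac{512\,\rho(T,\mathcal A_i)}{\delta(T)}\Big),\qquad\beta_i(T)=1-\alpha_i(T),
\]
where the distance to an empty family is $+\infty$. Outside $\Omega$, put $\alpha_i=\beta_i=0$.

If $\alpha_i(T)\ne0$, then $T\notin\mathcal A_i$, so $m_T(\F\setminus W_i)>1/4$. If $T\in\Omega$ and $m_T(W_i)\le1/2$, then \eqref{eq:holder} gives $\rho(T,\mathcal A_i)\ge\delta(T)/512$. Hence $\beta_i(T)\ne0$ implies $m_T(W_i)>1/2$. By \eqref{eq:equiv}, the second condition of admissibility holds for the three sequences with, respectively,
\[
E_n=W_n,\qquad E_n=a_i^{-n}(\F\setminus W_i),\qquad E_n=a_2^{-n}W_1\subseteq a_2^{-n}(\F\setminus W_2).
\]

For the first condition, let $\varphi$ be $\alpha_i$ or $\beta_i$. Since $\alpha_i\delta=\min(\delta,512\rho(\cdot,\mathcal A_i))$ and $\beta_i\delta=\delta-\alpha_i\delta$, the function $\varphi\delta$ is $513$-Lipschitz. Now use
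\[
\delta(T)\big(\varphi(T)-\varphi(T')\big)=(\varphi\delta)(T)-(\varphi\delta)(T')+\varphi(T')\big(\delta(T')-\delta(T)\big).
\]
The resulting bound is preserved by the action of $\F$.
\end{proof}

\subsection{The divergence equation}

Call an interval $[A,B]$ \emph{short} if $\delta(A)>0$ and $\mu(B\setminus A)\le2^{-11}\delta(A)$. Below, $C$ denotes constants that depend only on $k$.

\begin{lem}\label{lem:estimate}
Let $\omega$ be any modulus. Let $w$ vanish on $\K$, with $\|w\|_{\omega,\mu}\le1$. Let $(\varphi_n)$ be admissible, let $w_n=g_n^*w$ with $g_n\in\F$, and let $f=\sum_{n\in I}\varphi_nw_n$, where $I$ is any set of indices. Let $A\subseteq B$ and $s=\mu(B\setminus A)$.
\begin{itemize}
\item[(a)] If $[A,B]$ is short, then all but at most seven of the $\varphi_n$ vanish on it, and $\Var_f[A,B]\le C\omega(s)$.
\item[(b)] In every case, $\Var_f[A,B]\le C\sum_{l\ge0}\omega(2^{-l}s)$.
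\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:cont}, $|w_n|\le2\omega(\delta)$, and hence $|f|\le6\omega(\delta)$. The functions $\varphi_n$, $w_n$ and $f$ do not change when a coalition is modified by a set of $\mu$-measure $0$. So we may assume $s>0$.

(a) Every $T\in[A,B]$ satisfies $\delta(T)\ge\delta(A)-s\ge s$. By \eqref{eq:holder}, it also satisfies $|m_T(E)-m_A(E)|\le1/8$ for all $E$. Thus $\varphi_n(T)\ne0$ forces $m_A(E_n)>1/8$, which holds for at most seven $n$. For $T,T'\in[A,B]$,
\begin{align*}
|(\varphi_nw_n)(T)-(\varphi_nw_n)(T')|&\le|w_n(T)-w_n(T')|+|w_n(T)|\,|\varphi_n(T)-\varphi_n(T')|\\
&\le|w_n(T)-w_n(T')|+1028\,\frac{\omega(s)}s\,\rho(T,T'),
\end{align*}
because $\omega(t)/t$ is nonincreasing. Summing along a chain and over the seven indices gives $\Var_f[A,B]\le7\cdot1029\,\omega(s)$.

(b) Take a finite chain from $A$ to $B$. Since $\mu$ is non-atomic, there is an increasing family $T(x)\in[A,B]$, $0\le x\le s$, with $\rho(T(x),T(y))=|x-y|$, which contains every member of the chain up to a set of measure $0$. It suffices to bound the total variation of $x\mapsto f(T(x))$. This function is continuous: by (a) where $\delta(T(x))>0$, and by $|f|\le6\omega(\delta)$ elsewhere.

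For each $U\in\K$, let $x_U$ minimize $\rho(T(x),U)$. The triangle inequality gives $|x-x_U|\le2\rho(T(x),U)$. Hence the set $Z=\{0,s\}\cup\{x_U:U\in\K\}$ has at most $2^k+2$ points, and
\begin{equation}\label{eq:Z}
\delta(T(x))\ge\tfrac12\dist(x,Z).
\end{equation}
Cut $[0,s]$ at the points of $Z$ and at the midpoints between consecutive ones. This gives at most $2(2^k+1)$ segments. Consider one of them, of length $\ell\le s$, with endpoint $z\in Z$. For $l\ge0$, divide its part where $2^{-l-1}\ell\le|x-z|\le2^{-l}\ell$ into $2^{12}$ equal pieces. On this part $\delta\ge2^{-l-2}\ell$ by \eqref{eq:Z}, so every piece corresponds to a short interval. By (a), the variation on this part is at most $C\omega(2^{-l}s)$. Summing over $l$, using continuity at $z$, and then summing over the segments proves (b).
\end{proof}

Regularity enters only through the following consequence.

\begin{cor}\label{cor:estimate}
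If $\omega$ is regular, then in Lemma \ref{lem:estimate} the norm $\|f\|_{\omega,\mu}$ is bounded by a constant that depends only on $k$ and $\omega$. In particular, the sequence $(\varphi_nw_n)$ is negligible.
\end{cor}

\begin{proof}
There are $\theta<1$ and $l_0$ with $\omega(t/2)\le\theta\,\omega(t)$ for $t\le2^{-l_0}$. Hence, for $s\le1$, we have $\sum_{l\ge0}\omega(2^{-l}s)\le\big(l_0+\frac1{1-\theta}\big)\omega(s)$.
\end{proof}

Let $\mathcal M$ be the space of the games \eqref{eq:mle}, formed with the blocks of positive measure only. Its elements are fixed by $\F$. For $u\in BV_\omega(\mu)$, the blocks of measure $0$ are null, so there is a unique $\bar u\in\mathcal M$ that agrees with $u$ on $\K$. It depends only on $u^\PP$.

\begin{thm}\label{thm:hodge}
Let $\omega$ be regular, and let $\dd^*$ act on pairs of games in $BV_\omega(\mu)$. Then $\Ima\dd^*=\{w\in BV_\omega(\mu):w^\PP=0\}$. Equivalently,
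\[
BV_\omega(\mu)=\Ima\dd^*\oplus\mathcal M,
\]
and the component of $u$ in $\mathcal M$ is $\bar u$.
\end{thm}

\begin{proof}
Every game in $\Ima\dd^*$ vanishes on $\K$, because $\F$ fixes the elements of $\K$. Conversely, let $w\in BV_\omega(\mu)$ vanish on $\K$. It then vanishes outside $\Omega$, so $w=\alpha_1w+\beta_1w$. Define
\begin{equation}\label{eq:flow}
f_1(T)=\sum_{n\ge1}(\alpha_1w)(a_1^nT),\qquad f_2(T)=\sum_{n\ge1}(\beta_1w)(a_2^nT).
\end{equation}
By Lemma \ref{lem:cutoff}, each sum has at most three nonzero terms. Shifting the index gives
\[
f_1(a_1^{-1}T)-f_1(T)=(\alpha_1w)(T),\qquad f_2(a_2^{-1}T)-f_2(T)=(\beta_1w)(T).
\]
Thus $\dd^*(f_1,f_2)=w$. By Corollary \ref{cor:estimate}, $f_1,f_2\in BV_\omega(\mu)$. The direct sum follows from $u=(u-\bar u)+\bar u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quotient}]
Choose $\omega$ and $\mu$ with $u,v\in BV_\omega(\mu)$. If $Q=BV_\omega$, use that modulus. If $Q=AC$, require also $u,v\ll\mu$. Since $\bar u=\bar v$, it is enough to show $F(u)=F(\bar u)$. Put $w=u-\bar u$.

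\emph{Type (A).} By additivity and invariance, $F$ vanishes on every difference $g^*f-f$ with $g\in\F$ and $f\in Q$, and hence on $\Ima\dd^*$. So $F(w)=0$ by Theorem \ref{thm:hodge}.

\emph{Type (B).} Fix $i$. Since $\bar u$ is fixed by $\F$, invariance gives
\[
F(\bar u+\alpha_iw)=F\big(\bar u+(a_i^n)^*(\alpha_iw)\big)\qquad\text{for all }n.
\]
By Lemma \ref{lem:cutoff} and Corollary \ref{cor:estimate}, the sequence $\big((a_i^n)^*(\alpha_iw)\big)_n$ is negligible. Letting $n\to\infty$ yields $F(\bar u+\alpha_iw)=F(\bar u)$, that is,
\[
F(u-\beta_iw)=F(\bar u)\qquad\text{for all }i.
\]
For the same reason, the sequence $(-\beta_iw)_i$ is negligible. Letting $i\to\infty$ yields $F(u)=F(\bar u)$.

\emph{Type (C).} The games \eqref{eq:flow} still solve $\dd^*(f_1,f_2)=w$, but they may lie outside $Q$. We cut them off near $\K$. For $0<t<1$ let
\[
\kappa=\min\big(1,\max(0,\delta/t-1)\big).
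\]
This function is fixed by $\F$ and is $(1/t)$-Lipschitz. It equals $0$ where $\delta\le t$, and $1$ where $\delta\ge2t$. In particular, $\dd^*(\kappa f_1,\kappa f_2)=\kappa w$.

We claim that $\kappa f_i\in Q$. Write $f_i=\sum_n\varphi_nw_n$ as in Lemma \ref{lem:estimate}. Each $\kappa\varphi_n$ takes values in $[0,1]$ and is $(515/t)$-Lipschitz. Consider an interval with $\mu(B\setminus A)\le2^{-12}t$. If $\delta(A)<t/2$, then $\kappa$ vanishes on it. Otherwise it is short. In either case there is a set $J$ of at most seven indices such that, for all $T,T'\in[A,B]$,
\[
|(\kappa f_i)(T)-(\kappa f_i)(T')|\le\sum_{n\in J}|w_n(T)-w_n(T')|+\frac{7\cdot515\,\sup|w|}{t}\,\rho(T,T').
\]
Every chain can be refined so that it runs through at most $\lceil2^{12}/t\rceil$ consecutive intervals of this kind. The $w_n$ have the same norm $\|\cdot\|_{\omega,\mu}$ as $w$, so $\kappa f_i\in BV_\omega(\mu)$. If $w\ll\mu$, then $w_n\ll\mu$ with the same dependence of $\eta$ on $\varepsilon$, so $\kappa f_i\ll\mu$. This proves the claim. As for type (A), it follows that $\kappa w\in Q$ and $F(\kappa w)=0$.

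It remains to show that $z=(1-\kappa)w$ satisfies $\|z\|\to0$ as $t\to0$. If $\kappa(T)\ne\kappa(T')$, then one of the two coalitions has $\delta<2t$, and $|w|\le2\omega(2t)$ there. Therefore, for all $T,T'$,
\[
|z(T)-z(T')|\le|w(T)-w(T')|+2\omega(2t)\,\rho(T,T')/t .
\]
Parametrize a chain from $\emptyset$ to $N$ as in Lemma \ref{lem:estimate}(b). By \eqref{eq:Z}, $z(T(x))=0$ whenever $\dist(x,Z)\ge4t$. So the variation is carried by at most $2^k+2$ segments of length at most $8t$, and
\[
\|z\|\le(2^k+2)\big(\omega(8t)+16\,\omega(2t)\big).
\]
By continuity, $F(w)=0$.
\end{proof}

\begin{rmk}
On a finite graph, the space of vertex functions is $\Ima\dd^*\oplus\Ker\dd$. Here the finite-dimensional space $\mathcal M$ takes the place of $\Ker\dd$. For instance, the nonzero game $\delta$ lies in both $\Ker\dd$ and $\Ima\dd^*$. This game also shows that two automorphisms are needed. If $\delta(T)=f(a^{-1}T)-f(T)$ for a single $a$ preserving $\mu$ and the blocks, then summing along an orbit shows that $f$ is unbounded.
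\end{rmk}

\begin{rmk}
Let $\PP=\{S,\NS\}$ with $0<\mu(S)<1$, and write $\bar u=p(t_1,t_2)$. Then
\[
\int_0^1\partial_1p(t,t)\,dt=u(S)+\tfrac12\big(u(N)-u(S)-u(\NS)\big)=\chi_u(S).
\]
Thus SHoGa is the diagonal formula of \cite{owen72,as}, applied to the component of $u$ in $\mathcal M$.
\end{rmk}

\subsection{Examples}

In the examples, $S=[0,\frac12]$, $x=2\lambda(T\cap S)$ and $y=2\lambda(T\setminus S)$.

\begin{ex}
Consider the glove game $u(T)=\min(x,2y)$, in which $S$ owns the scarce gloves. The core gives the whole worth $1$ to $S$. However, $u(S)=u(\NS)=0$. By Theorem \ref{thm:class}, every symmetric additive game map defined on all Lipschitz games treats the two sides equally. Under EFF and CS, each side receives $1/2$.
\end{ex}

\begin{ex}
Unconditional continuity cannot be omitted from Theorem \ref{thm:shoga}(iii). For a coalition $D$, consider the finite chains from $\emptyset$ to $N$ in which every step adds players from $D$ only, or from $N\setminus D$ only. Credit $D$ with the increments of $u$ at its own steps. Let $\gamma_u(D)$ be the average of the supremum and the infimum of this credit over all such chains. Then $\gamma$ is symmetric and satisfies EFF, CS, NLL and MRG. For $u(T)=x\,y(1-y)$, the credit of $S$ ranges from $0$ to $1/4$. So $\gamma_u(S)=1/8$, while $\chi_u(S)=0$.
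\end{ex}

\begin{ex}
On $BV$, the restriction to $BV_c$ in Theorem \ref{thm:shoga} cannot be omitted. For $u\in BV$ put
\[
\tilde u(T)=\lim_D\big(u(T\cap D)+u(T\cup D)-u(D)\big),
\]
where $D$ runs over the finite subsets of $N$, directed by inclusion. The limit exists because $u$ is a difference of monotone games. The map $u\mapsto\chi_{\tilde u}$ is linear, symmetric and positive, and it satisfies EFF, CS and NLL. Let $u(T)=\lambda(T)$ if $T$ meets $S$, and $u(T)=0$ otherwise. Then $\tilde u=\lambda$, so $\chi_{\tilde u}(S)=1/2$, while $\chi_u(S)=3/4$.
\end{ex}

\section{Conclusions}

In this work, we studied symmetric game maps on a continuum of players. Three conclusions hold on the games whose variation has a regular modulus of continuity. First, a symmetric evaluation of a finite partition that is additive, or unconditionally continuous, sees only the quotient game. Second, the bilateral form of SHoGa is therefore a consequence, and efficiency, constant sum and the null coalition axiom single out $\chi$, with marginality added in the nonlinear case. Third, the identity and duality span all linear symmetric maps of the space into itself.

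Furthermore, regularity of the modulus is exactly the condition under which these axioms characterize SHoGa among maps with arbitrary outputs. When it fails, invariant functionals concentrated on vanishingly small coalitions produce other game maps. Continuity in the variation norm excludes them and restores the characterization, in particular on all absolutely continuous games.

\begin{thebibliography}{99}
\bibitem{as} R.~J. Aumann and L.~S. Shapley, \emph{Values of Non-Atomic Games}, Princeton University Press, 1974.
\bibitem{bw} J.~Block and S.~Weinberger, Aperiodic tilings, positive scalar curvature, and amenability of spaces, \emph{J. Amer. Math. Soc.} 5 (1992), 907--918.
\bibitem{dixmier} J.~Dixmier, Existence de traces non normales, \emph{C. R. Acad. Sci. Paris} 262 (1966), A1107--A1108.
\bibitem{dpss} P.~G. Dodds, B.~de Pagter, E.~M. Semenov and F.~A. Sukochev, Symmetric functionals and singular traces, \emph{Positivity} 2 (1998), 47--75.
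\bibitem{hamiache} G.~Hamiache, Associated consistency and Shapley value, \emph{Int. J. Game Theory} 30 (2001), 279--289.
\bibitem{kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{marichal} J.-L. Marichal, I.~Kojadinovic and K.~Fujimoto, Axiomatic characterizations of generalized values, \emph{Discrete Appl. Math.} 155 (2007), 26--43.
\bibitem{mv} A.~Mastropietro and F.~Vaccarino, The Shapley-Hodge Associated Game, arXiv preprint, March 2023.
\bibitem{mertens} J.-F. Mertens, The Shapley value in the non differentiable case, \emph{Int. J. Game Theory} 17 (1988), 1--65.
\bibitem{mr} D.~Monderer and W.~H. Ruckle, On the symmetry axiom for values of nonatomic games, \emph{Int. J. Math. Math. Sci.} 13 (1990), 165--170.
\bibitem{neyman} A.~Neyman, Values of non-atomic vector measure games, \emph{Israel J. Math.} 124 (2001), 1--27.
\bibitem{neymansurvey} A.~Neyman, Values of games with infinitely many players, in \emph{Handbook of Game Theory with Economic Applications}, vol.~3, Elsevier, 2002, 2121--2167.
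\bibitem{owen72} G.~Owen, Multilinear extensions of games, \emph{Management Sci.} 18 (1972), 64--79.
\bibitem{owen77} G.~Owen, Values of games with a priori unions, in \emph{Mathematical Economics and Game Theory}, Springer, 1977, 76--88.
\bibitem{pestov} V.~G. Pestov, Amenable representations and dynamics of the unit sphere in an infinite-dimensional Hilbert space, \emph{Geom. Funct. Anal.} 10 (2000), 1171--1201.
\bibitem{ruckle} W.~H. Ruckle, Projections in certain spaces of set functions, \emph{Math. Oper. Res.} 7 (1982), 314--318.
\bibitem{shapley} L.~S. Shapley, A value for $n$-person games, in \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953, 307--317.
\bibitem{st} A.~Stern and A.~Tettenhorst, Hodge decomposition and the Shapley value of a cooperative game, \emph{Games Econ. Behav.} 113 (2019), 186--198.
\bibitem{willis} G.~A. Willis, Translation invariant functionals on $L^p(G)$ when $G$ is not amenable, \emph{J. Austral. Math. Soc. Ser. A} 41 (1986), 237--250.
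\bibitem{young} H.~P. Young, Monotonic solutions of cooperative games, \emph{Int. J. Game Theory} 14 (1985), 65--72.
\end{thebibliography}

\end{document}
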